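# When Is Maximum Likelihood Voting Minimax?

Claude

*Autonomous unpublished manuscript*

## Abstract

For a neutral ranking model, the uniformly randomized maximum likelihood estimator (MLE) is minimax under the 0-1 loss, which treats all wrong outcomes alike. We ask which MLEs remain minimax when the size of an error matters. The answer is a statistical characterization of *positional scoring rules*. Among MLEs that satisfy Pareto efficiency, or merely non-imposition, they are exactly those that are minimax for every number of votes under the Kendall-tau loss. The same holds for Spearman's two distances. Under the squared Kendall-tau loss, no condition on the MLE is needed.

We also determine all loss functions for which the Kemeny rule is minimax in the Mallows model, and prove a counterpart of the characterization for committees. Finally, we show that these failures are not caused by tie-breaking alone. At high noise levels, no generalized outcome scoring rule is minimax, and the excess risk of every MLE can be bounded away from zero with arbitrarily many votes.

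## 1 Introduction

When votes are noisy observations of a true ranking, a voting rule is an estimator. The usual way to derive such a rule is to choose a noise model and maximize the likelihood. The best-known example is the Kemeny rule, which is the MLE of the Mallows model [11, 18].

Xia [16] gave this practice a finite-sample justification. For any *neutral* model and loss function, the Bayesian estimator with uniform prior and uniform tie-breaking is *minimax*. Under the 0-1 loss this estimator is the uniformly randomized MLE. The justification therefore applies equally to the MLEs of all neutral models.

However, the 0-1 loss charges as much for one misplaced pair as for a completely wrong ranking. Rank aggregation is usually evaluated by a distance, such as the Kendall-tau distance. The Bayesian estimator for a distance involves a sum over all rankings, and may depend on the noise level. This raises the following question.

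> *For which neutral models is the MLE still minimax when small errors cost less than large ones?*

One might expect the Kemeny rule to qualify, since both the rule and its model are defined by the Kendall-tau distance. It does not, whereas the Borda rule does for a suitable model. We show that this is an instance of a general dichotomy. Our contributions are three-fold.

First, we characterize positional scoring rules by minimaxity (Theorem 1). The theorem covers every identifiable neutral model over rankings, with arbitrary positive real probabilities. It shows that minimaxity under a single loss function can force minimaxity under all monotone ones, and it determines the model as well as the rule.

Second, we treat arbitrary neutral loss functions in two settings. The Kemeny rule is minimax for the Mallows model, for all numbers of votes, if and only if all wrong rankings except the exact reverse cost the same (Theorem 2). For committees, outside the analogous degenerate losses, a unanimous MLE can be minimax only if it elects the alternatives with the highest positional scores (Theorem 3).

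Third, we connect minimaxity to the *generalized outcome scoring rules (GOSRs)* of [16]. Whenever the MLE fails to be minimax, every GOSR fails at all sufficiently high noise levels. Moreover, no estimator that is not told the noise level is even approximately minimax (Theorem 4).

### 1.1 Related Work

The closest work is by Xia [16], continued in [17]. Corollary 3 of [16] states that the uniformly randomized MLE is minimax. It is derived for the 0-1 loss, and we study how far it extends to other losses.

It is known that the MLE and the Bayesian estimator can differ in particular models. Young [18] observed this for the problem of choosing a winner. Azari Soufiani et al. [1] compared the two estimators in the Mallows and Condorcet models, and Truchon and Gordon [15] compared the risks of several rules by simulation. Conitzer and Sandholm [5] and Conitzer et al. [6] studied which rules are MLEs of some model, and the latter characterized the neutral ones. We are not aware of an earlier characterization of those that are optimal under a distance.

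The easy direction of our characterization is classical. That sorting by a suitable statistic is optimal for all monotone losses goes back to Bahadur and Goodman [2] and Eaton [7], whose pairing argument we repeat. Our contribution is the converse.

Smith [13] and Young [19] characterized positional scoring rules axiomatically. Their results concern rules that output a weak order or a set of winners, while the tied rankings of an MLE need not come from a weak order. Representing outcomes by points in Euclidean space follows Zwicker [20] and Lahaie and Shah [10]. Our conclusion is similar in spirit to Steerneman's theorem [14] that the finite groups inducing cone orderings are reflection groups, although we do not use that theorem.

## 2 Preliminary

Let $\mathcal C$ be a set of $m\ge3$ alternatives and let $\mathcal L(\mathcal C)$ be the set of rankings of $\mathcal C$. A *profile* is a sequence of rankings, called *votes*. We write $W(c)$ for the position of $c$ in $W$, and $W^j$ for the ranking obtained from $W$ by swapping positions $j$ and $j+1$. The number of pairs on which $V$ and $W$ disagree is $\mathrm{Kendall}(V,W)$.

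The outcome space $\mathcal O$ is $\mathcal L(\mathcal C)$ or the set of $k$-element subsets of $\mathcal C$. A *model* $\mathcal M$ assigns to each $o\in\mathcal O$ a distribution $\pi_o$ over $\mathcal L(\mathcal C)$, from which votes are drawn i.i.d. A *loss function* gives the cost $L(o,a)$ of choosing $a$ when the truth is $o$. We make the following assumptions throughout.

- The distributions $\pi_o$ are positive everywhere and pairwise distinct.
- $L(o,o)=0<L(o,a)$ for $a\ne o$.
- The model and the loss are *neutral*: $\pi_{\sigma o}(\sigma V)=\pi_o(V)$ and $L(\sigma o,\sigma a)=L(o,a)$ for every permutation $\sigma$ of $\mathcal C$.

The *risk* $R^n(o,T)$ of a possibly randomized estimator $T$ is its expected loss on $n$ votes drawn from $\pi_o$. Its *excess risk* is
$$\Delta^n(T)=\max_oR^n(o,T)-\min_{T'}\max_oR^n(o,T'),$$
where $T'$ ranges over randomized estimators. $T$ is *minimax* for $n$ if $\Delta^n(T)=0$. Let $\mathrm{ML}(P)$ be the set of outcomes of maximum likelihood at the profile $P$.

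**Definition 1** *The MLE is* always minimax *for $L$ if choosing uniformly from $\mathrm{ML}(P)$ is minimax for every $n$.*

**Definition 2** *A model with $\mathcal O=\mathcal L(\mathcal C)$ is* positional *if there are a nonconstant $\vec s\in\mathbb R^m$ and numbers $t_1>\dots>t_m$ such that*
$$\pi_W(V)\propto\exp\Big(\sum_{c\in\mathcal C}s_{V(c)}\,t_{W(c)}\Big).$$
*The MLE is a* positional scoring rule *if, for some nonconstant $\vec s$, $\mathrm{ML}(P)$ always consists of the rankings that sort the alternatives by nonincreasing score $\sum_{V\in P}s_{V(c)}$.*

We do not require $\vec s$ to be nonincreasing. In a positional model, it is nonincreasing exactly when the truth is a most likely vote. For example, $\pi_W(V)\propto\varphi^{\sum_c(V(c)-W(c))^2}$ with $0<\varphi<1$ is positional, and its MLE is the Borda rule. The *Mallows model* $\mathcal M_\varphi$ has $\pi_W(V)\propto\varphi^{\mathrm{Kendall}(V,W)}$.

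For a weak order $R$ on $\mathcal C$, let $\mathrm{Ext}(R)$ be the set of rankings obtained by breaking its ties.

**Definition 3** *The MLE is* non-imposed *if for every weak order $R$ there is a profile $P$ with $\mathrm{ML}(P)=\mathrm{Ext}(R)$.*

This follows from *Pareto efficiency*, which requires every ranking in $\mathrm{ML}(P)$ to respect each pairwise comparison on which all votes agree. Indeed, let $P$ contain each member of $\mathrm{Ext}(R)$ once. Pareto efficiency gives $\mathrm{ML}(P)\subseteq\mathrm{Ext}(R)$, and neutrality gives equality.

**Definition 4** *A* corner *is a triple $\{W,W^j,W^k\}$ with $j\ne k$. A loss function on rankings is* sensitive *if there is no corner on whose six ordered pairs of distinct members it is constant. It is* monotone *if $L(o,W)\le L(o,W^j)$ whenever $o$ agrees with $W$ on the swapped pair.*

The Kendall-tau distance, Spearman's footrule, Spearman's sum of squared rank differences, and the Cayley and Hamming distances all satisfy $L(W^j,W^k)>L(W,W^j)$. Hence they are sensitive. The first three are also monotone.

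## 3 The Likelihood Polytope

For each outcome $o$, define $x_o\in\mathbb R^{\mathcal L(\mathcal C)}$ by
$$x_o(V)=\log\pi_o(V)-\frac1{m!}\sum_{V'}\log\pi_o(V').$$
By neutrality, $x_{\sigma o}(\sigma V)=x_o(V)$. Thus the $x_o$ are distinct points on a sphere centered at $0$, and $Z=\sum_Ve^{x_o(V)}$ does not depend on $o$.

**Definition 5** *The* likelihood polytope *$Q$ is the convex hull of the points $x_o$. We identify each face of $Q$ with the set of outcomes at its vertices.*

For $h\in\mathbb R^{\mathcal L(\mathcal C)}$, let
$$\ell_h(o)=\langle h,x_o\rangle,\qquad \rho_h(a)=\sum_oe^{\ell_h(o)}L(o,a).$$
Put $\mathrm{ML}(h)=\arg\max\ell_h$ and $\mathrm B(h)=\arg\min\rho_h$. The nonempty faces of $Q$ are exactly the sets $\mathrm{ML}(h)$.

In this notation, a profile stands for its vector of vote counts. A profile $P$ of $n$ votes has probability $Z^{-n}e^{\ell_P(o)}$, so $\mathrm B(P)$ is the set of Bayes-optimal outcomes under the uniform prior. Adding the all-ones vector $\mathbf 1$ to $h$ does not change $\ell_h$. Every integer vector is therefore equivalent to arbitrarily large profiles.

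The first lemma is the standard invariance argument behind [16, Theorem 5].

**Lemma 1** *For every estimator $T$,*
$$\Delta^n(T)\ \ge\ \frac{1}{|\mathcal O|Z^n}\sum_{P\in\mathcal L(\mathcal C)^n}\big(\mathbb E\,\rho_P(T(P))-\min\rho_P\big).\tag{1}$$
*The MLE is always minimax if and only if*
$$\mathrm{ML}(h)\subseteq \mathrm B(h)\quad\text{for every integer vector }h.\tag{$*$}$$
*If $(*)$ fails, then the uniformly randomized MLE fails to be minimax for infinitely many $n$.*

**Proof:** Let $T_U$ choose uniformly from $\mathrm B(P)$. The right side of (1) is the average risk of $T$ over $o$ minus that of $T_U$. The risk of $T_U$ is constant by neutrality, so $T_U$ is minimax and (1) follows. Equality holds for the uniformly randomized MLE, whose risk is also constant. The remaining claims follow by considering the profiles $h+j\mathbf 1$ for large $j$. □

**Example 1** *Consider $\mathcal M_\varphi$ with $m=3$, the Kendall-tau loss, and the votes $123$ and $231$. Then $\mathrm{ML}(P)=\{123,213,231\}$. Up to a common factor, $\rho_P(213)=2+7\varphi^2$ and $\rho_P(123)=3+6\varphi^2$. So $(*)$ fails for every $\varphi\in(0,1)$.*

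We now derive two consequences of $(*)$. The first uses exact ties.

**Lemma 2** *Assume $(*)$. Let $h$ be an integer vector and let $a,b\in\mathrm{ML}(h)$. If no outcome other than $o$ has the value $\ell_h(o)$, then $L(o,a)=L(o,b)$.*

**Proof:** Applying $(*)$ to $jh$ gives $\sum_{o'}e^{j\ell_h(o')}(L(o',a)-L(o',b))=0$ for all integers $j\ge1$. Geometric sequences with distinct positive ratios are linearly independent. □

When the log-probabilities are irrational, a face of $Q$ need not be the tied set of any profile. The next lemma shows that $(*)$ nevertheless constrains every edge and every triangular face.

**Lemma 3** *Assume $(*)$.*

*(1) If $\{a,b\}$ is an edge of $Q$, then $L(a,b)=L(b,a)\le L(a,o)+L(b,o)$ for all $o\in\mathcal O$.*

*(2) If a face of $Q$ has three vertices, then $L$ is constant on their six ordered pairs.*

**Proof:** Fix a face $F$. Let $E$ be the space of real functions on $F$ modulo constants. Let $\Gamma\subseteq E$ be the group of restrictions of $\ell_h$ for integer $h$, and let $\overline\Gamma$ be its closure. Call $a$ *optimal at* $u\in E$ if it minimizes $a'\mapsto\sum_{o\in F}e^{u(o)}L(o,a')$ over $\mathcal O$. We first prove two facts.

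(i) If $u\in\overline\Gamma$ has a unique maximizer, then that maximizer is optimal at $u$.

(ii) If $\Gamma$ is discrete, then every member of $F$ is optimal at $0$.

Choose a real $y$ with $\mathrm{ML}(y)=F$. By Dirichlet's simultaneous approximation theorem, there are integers $k_i\to\infty$ and integer vectors $h_i$ with $h_i-k_iy\to0$. For any integer vector $h$, the function $\ell_{h+h_i}-k_i\max\ell_y$ tends to $\ell_h$ on $F$ and to $-\infty$ outside $F$.

If $a$ uniquely maximizes $\ell_h$ on $F$, then $a\in\mathrm{ML}(h+h_i)$ for large $i$. Applying $(*)$ and taking the limit proves (i) on $\Gamma$. It extends to $\overline\Gamma$ because unique maximality is an open condition and optimality is a closed one.

The restrictions of $\ell_{h_i}$ tend to $0$ in $E$. If $\Gamma$ is discrete, they are eventually $0$, so eventually $\mathrm{ML}(h_i)=F$. The same limit proves (ii).

If $\Gamma$ is not discrete, then $\overline\Gamma$, being a closed non-discrete subgroup of a Euclidean space, contains a line $\mathbb Rv$.

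**Part (1).** Let $F=\{a,b\}$. Both $a$ and $b$ are optimal at $0$. This follows from (ii) in the discrete case. Otherwise it follows from (i), applied to $\pm\varepsilon v$ with $\varepsilon\to0$. Optimality of both at $0$ is precisely the assertion.

**Part (2).** Let $F=\{a,b,o\}$. By Part (1), $L$ is symmetric on $F$. If $a$ and $b$ are both optimal at some $u$ with $u(a)=u(b)$, then comparing their objective values gives $L(o,a)=L(o,b)$. In the discrete case, (ii) gives this for all three pairs.

Otherwise, suppose $v(a)\ne v(b)$. The three vertices are affinely independent, so $\Gamma$ spans the plane $E$. Take an element of $\Gamma$ outside $\mathbb Rv$, add a multiple of $v$, and change the sign if necessary. This gives $u\in\overline\Gamma$ with $u(a)=u(b)>u(o)$. Applying (i) to $u\pm\varepsilon v$ and letting $\varepsilon\to0$ shows that $a$ and $b$ are both optimal at $u$. Hence $L(o,a)=L(o,b)$. Since $v$ is nonconstant, this applies to at least two of the three pairs, which suffices. □

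## 4 Positional Scoring Rules as Minimax Estimators

In this section $\mathcal O=\mathcal L(\mathcal C)$. We now state our main theorem.

**Theorem 1** *For any neutral model, the following are equivalent.*

1. *The MLE is non-imposed, and is always minimax for some sensitive loss function.*
2. *The MLE is always minimax for $L=\mathrm{Kendall}^p$, for some $p>1$.*
3. *The MLE is always minimax for every monotone loss function.*
4. *The MLE is a positional scoring rule.*
5. *The model is positional.*

The proof rests on the following lemma, which does not involve the loss function.

**Lemma 4** *If every $\mathrm{Ext}(R)$ is a face of $Q$ and no corner is a face of $Q$, then the model is positional.*

**Proof:** Each pair $\{W,W^j\}$ is an edge of $Q$. By neutrality, its length $\lambda_j>0$ depends only on $j$. Define the unit vector
$$e(W,j)=(x_W-x_{W^j})/\lambda_j.$$
We will show that it depends only on the ordered pair of alternatives being swapped.

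**Step 1: Two disjoint swaps.** Let $|j-k|\ge2$. The rankings $W,W^j,(W^j)^k,W^k$ form a face. This face is not a tetrahedron, since a corner would then be a face. So it is a convex quadrilateral whose sides are the four swaps. Opposite sides have equal lengths, so it is a parallelogram. Therefore $e(W,j)=e(W^k,j)$.

**Step 2: Three consecutive positions.** Let $F$ be the face obtained by permuting three consecutive alternatives of a ranking. Call them $1,2,3$. Within this step, we describe members of $F$ and positions using these three alternatives only. Let $A$ be the space of functions on $F$ of the form $\ell_h+\text{constant}$, with $h$ real. It is invariant under $S_3$, and the faces contained in $F$ are the sets of maximizers of its members.

The regular representation $\mathbb R^F$ is the sum of the constants, the line spanned by the sign function, and a four-dimensional space $S$. The space $S$ consists of two copies of the standard representation. It is spanned by the functions
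$$p_{z,t}(o)=\sum_{c=1}^3z_c\,t_{o(c)},$$
where $z,t\in\mathbb R^3$ have coordinate sum zero. Its invariant subspaces are $0$, $S$, and the planes $S_t=\{p_{z,t}\}_z$ for $t\neq0$. The space $A$ is the sum of its intersections with these three components. Since $A$ separates the six points, $A\cap S\ne0$.

Suppose $S\subseteq A$. Consider the function equal to $0$ at $123,213,132$, to $-1$ at $231,312$, and to $-2$ at $321$. It is orthogonal to the sign function, so it belongs to $A$. Its maximizers form a corner, which is a contradiction. Hence $A\cap S=S_t$ for some $t$.

Take a function in $A$ whose maximizers form the edge $\{123,213\}$, and average it with its image under the transposition $(1\,2)$. This preserves the maximizers and removes the sign component. The result is a constant plus $p_{z,t}$ with $z_1=z_2$, which is an affine function of $t_{o(3)}$. So $t_3$ is the unique largest or the unique smallest entry of $t$. The edge $\{123,132\}$ gives the same conclusion for $t_1$. Replacing $t$ by $-t$ if necessary, we have $t_1>t_2>t_3$.

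Suppose next that $A$ contains the sign function. Choose $z$ with
$$(z_1-z_2)(t_1-t_2)=(z_2-z_3)(t_2-t_3)=1.$$
Then $p_{z,t}$ strictly decreases along $123,213,231,321$ and along $123,132,312,321$, and the first decrease on each path equals $1$. Adding the indicator of the odd rankings $\{213,132,321\}$ gives a member of $A$ whose maximizers are $123,213,132$. This is again a corner, which is a contradiction.

Thus $A$ is the sum of the constants and $S_t$. Applying this to each coordinate $o\mapsto x_o(V)$, we obtain vectors $y_0,\dots,y_3$ such that
$$x_o=y_0+\sum_{c=1}^3t_{o(c)}\,y_c\qquad(o\in F).$$
The three distances $\|y_c-y_{c'}\|$ are equal, because swaps at the same position have equal lengths. Whenever $c$ is immediately above $c'$ in a member of $F$, the unit vector of their swap is $(y_c-y_{c'})/\|y_c-y_{c'}\|$. So this vector is the same whether the third alternative precedes or follows the pair. Moreover, the unit vectors for $(1,2)$, $(2,3)$ and $(3,1)$ sum to zero.

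**Step 3: Assembling the model.** Consider the rankings in which $c$ is immediately above $c'$, and regard the pair as one symbol. Any two such rankings are connected by swaps of adjacent symbols. By Steps 1 and 2, none of these swaps changes the unit vector associated with $(c,c')$. Call this vector $e_{cc'}$. We have
$$e_{cc'}=-e_{c'c},\qquad e_{cc'}+e_{c'c''}+e_{c''c}=0.$$
Hence $e_{cc'}=v_c-v_{c'}$, where $v_c=\frac1m\sum_{c'\ne c}e_{cc'}$. By neutrality, $v_{\sigma c}(\sigma V)=v_c(V)$, so $v_c(V)=s_{V(c)}$ for some $\vec s$. The vector $\vec s$ is nonconstant because $e_{cc'}\ne0$.

Now choose $t_1>\dots>t_m$ with $t_j-t_{j+1}=\lambda_j$. The vector $x_W-\sum_ct_{W(c)}v_c$ is unchanged by every adjacent swap, so it does not depend on $W$. By neutrality, all its coordinates are equal. Thus $x_W(V)=\sum_cs_{V(c)}t_{W(c)}+\text{constant}$. □

**Proof of Theorem 1:**

**(1)⇒(5).** By non-imposition, every $\mathrm{Ext}(R)$ is a face. By Lemma 3(2) and sensitivity, no corner is a face. Apply Lemma 4.

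**(2)⇒(5).** Suppose an edge $\{a,b\}$ has $\mathrm{Kendall}(a,b)=d\ge2$. Let $o$ be one adjacent swap from $a$ toward $b$. Then $L(a,o)+L(b,o)=1+(d-1)^p<d^p$, contradicting Lemma 3(1). So every edge has the form $\{W,W^j\}$. The graph of a polytope is connected, so every $j$ occurs, and by neutrality it occurs for every $W$. Thus $Q$ has the graph of the permutohedron. Its vertices have degree $m-1$, so $\dim Q\le m-1$.

By neutrality $\sum_Wx_W=0$, so the affine hull of $Q$ is a representation of $S_m$. It is faithful because the $x_W$ are distinct. Every faithful real representation of $S_m$ has dimension at least $m-1$ [8, Lecture 4]. Hence $Q$ has dimension $m-1$ and is simple.

By the theorem of Blind and Mani-Levitska [3] (see also [9]), every isomorphism between the graphs of two simple polytopes extends to an isomorphism of their face lattices. The faces of $Q$ are therefore those of the permutohedron, namely the sets $\mathrm{Ext}(R)$. Their sizes are products of factorials, so none has three elements. Apply Lemma 4.

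**(4)⇒(5), and (4) implies non-imposition.** Fix a position at which $\vec s$ is largest. In the profile of all votes with $c$ in that position, $c$ has strictly the highest score and all other alternatives tie. Nonnegative integer combinations of these profiles, together with $\mathbf 1$, realize every weak order of scores. So the MLE is non-imposed.

For each $W$, compare the cone $\{h:W\in\mathrm{ML}(h)\}$ with the cone of real $h$ whose scores are sorted by $W$. Both are closed, convex and full-dimensional. By (4), scaling, and adding multiples of $\mathbf 1$, they have the same rational points. So they are equal. Hence the faces of $Q$ are exactly the sets $\mathrm{Ext}(R)$, and Lemma 4 applies.

**(5)⇒(4) and (3).** Let $z_c$ be the score of $c$ in $P$. Up to a constant, $\ell_P(W)=\sum_cz_ct_{W(c)}$, so (4) follows from the rearrangement inequality.

For (3) we use the argument of [2, 7]. Suppose $z_c\ge z_{c'}$, let $c$ be immediately above $c'$ in $a$, and let $\tau=(c\;c')$. Pairing $o$ with $\tau o$ gives
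$$\rho_P(\tau a)-\rho_P(a)=\sum_{o:\ c\succ_oc'}\big(e^{\ell_P(o)}-e^{\ell_P(\tau o)}\big)\big(L(o,\tau a)-L(o,a)\big)\ge0.\tag{2}$$
Any ranking can be turned into any given member of $\mathrm{ML}(P)$ by such steps from $\tau a$ to $a$. Hence $(*)$ holds.

Finally, (3) implies (2). Also (3) and (4) imply (1), since the Kendall-tau distance is monotone and sensitive. □

**Corollary 1** *Let $L$ be the Kendall-tau distance or either of Spearman's distances. A non-imposed MLE, and in particular a Pareto efficient one, is always minimax for $L$ if and only if it is a positional scoring rule.*

The next example shows that non-imposition cannot simply be dropped from Corollary 1.

**Example 2** Let $m=3$ and $\pi_W(V)\propto2^{i+j}$. Here $i$ indicates whether $V$ and $W$ have the same middle alternative, and $j$ indicates whether $V$ is one of the three cyclic shifts of $W$. Then $Q$ is a triangular prism, so the model is not positional.

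At any profile, the likelihoods are proportional to $w_re^y$ on one class of cyclic shifts $W_1,W_2,W_3$, and to $w_re^{-y}$ on their reverses. We may assume $y\ge0$ and $w_1\ge w_2\ge w_3>0$. Under the Kendall-tau loss, $\rho_P(a)$ is proportional to
$$\text{constant}+2\sinh(y)\sum_rw_r\,\mathrm{Kendall}(W_r,a).$$
If $y=0$, every ranking is Bayes-optimal. Otherwise, let $w=w_1+w_2+w_3$. The sum equals $2(w-w_r)$ at $W_r$ and $w+2w_r$ at its reverse. Since $2(w-w_1)\le w+2w_3$, it is minimized at every $W_r$ of largest weight. So the MLE is always minimax.

## 5 Arbitrary Loss Functions: The Mallows Model and Committees

In this section we drop the sensitivity assumption. The *opposite* of a ranking is its reverse. The opposite of a $k$-element committee is its complement, which is an outcome only when $m=2k$.

**Definition 6** *A loss function is* flat *if $L(o,a)$ has the same value whenever $a$ is neither $o$ nor the opposite of $o$.*

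**Theorem 2** *Let $0<\varphi<1$. The MLE of $\mathcal M_\varphi$, that is, the Kemeny rule, is always minimax for $L$ if and only if $L$ is flat.*

**Proof:** Let $w(c,c')$ be the majority margin of $c$ over $c'$ in $P$. Then
$$\ell_P(o)=\tfrac12\log(1/\varphi)\sum_{c\succ_oc'}w(c,c').$$
In particular, reversing $o$ negates $\ell_P(o)$.

The "if" direction: Let $\alpha'>0$ be the loss at the reverse, and let $\alpha>0$ be the loss at the other wrong rankings. Then $\rho_P(a)=\text{constant}-\psi(\ell_P(a))$, where $\psi(u)=\alpha e^u+(\alpha-\alpha')e^{-u}$. Let $M=\max\ell_P$, so that $\ell_P$ takes values in $[-M,M]$. If $\alpha'\ge\alpha$, then $\psi$ is increasing. Otherwise $\psi$ is convex and $\psi(M)\ge\psi(-M)$. In both cases $M$ maximizes $\psi$ on this interval, so $(*)$ holds.

The "only if" direction: Assume $(*)$. We first prove the following claim.

*Claim. Let $b$ be obtained from $a$ by moving an alternative $c$ down past a nonempty block $Y$ that immediately follows it. If $L(o,a)\ne L(o,b)$, then each of $Y$ and $Y\cup\{c\}$ occupies consecutive positions in $o$.*

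The rankings $a$ and $b$ tie on the hyperplane $H$ of antisymmetric matrices $w$ with $\sum_{y\in Y}w(c,y)=0$. For some $w\in H$ they are the only maximizers. To see this, give a large weight to each comparison on which they agree. If $|Y|\ge2$, set $w(c,y)=1$ for the first $y\in Y$ and $w(c,y)=-1$ for the last. Set the remaining $w(c,y)$, $y\in Y$, to zero.

Being the only maximizers is an open condition in $H$. So we can choose such a $w$ that is rational, and at which two rankings tie only if they tie on all of $H$. Every antisymmetric matrix of even integers is the margin matrix of a profile [12], so a multiple of $w$ is realized.

By Lemma 2, $o$ ties with some $o'\ne o$ at $w$, and hence on all of $H$. The difference of their log-likelihoods is then a nonzero multiple of the linear form $\sum_{y\in Y}w(c,y)$. So $o$ and $o'$ disagree exactly on the pairs $\{c,y\}$ with $y\in Y$, with $c$ above all of $Y$ in one and below all of $Y$ in the other. This proves the claim.

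By neutrality it suffices to consider $o=(1,2,\dots,m)$. Define $\varepsilon(a)\in\{0,1\}^{m-1}$ by setting $\varepsilon_i=1$ when $a$ ranks $i+1$ above $i$. We apply the claim three times.

First, swapping adjacent alternatives that are not consecutive numbers preserves $L(o,\cdot)$. The rankings with a given $\varepsilon$ are the linear extensions of a partial order in which consecutive numbers are comparable, so they are connected by such swaps. Thus $L(o,a)$ depends only on $\varepsilon(a)$.

Second, suppose $1<c<m$ and $(\varepsilon_{c-1},\varepsilon_c)=(1,0)$. We can place $c$ first without changing $\varepsilon$. Moving it to the last position changes this pair of entries to $(0,1)$. The move preserves the loss, because $\mathcal C\setminus\{c\}$ is not consecutive in $o$. Thus $L(o,a)$ depends only on the number of ones in $\varepsilon(a)$.

Third, for $1\le r\le m-3$, the ranking
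$$(r+2,\,r+1,\dots,3,\ \ r+3,\dots,m-1,\ \ 1,\,2,\,m)$$
has $r$ ones. Moving $1$ past $Y=\{2,m\}$ gives $r+1$ ones and preserves the loss.

So the loss is constant on rankings with between $1$ and $m-2$ ones. These are all the rankings except $o$ and its reverse. □

We now let $\mathcal O$ consist of the $k$-element committees, where $2\le k\le m-2$. A neutral loss has the form $L(o,a)=L_{|a\setminus o|}$. The MLE is *unanimous* if an alternative that is ranked first in every vote belongs to every committee in $\mathrm{ML}(P)$.

**Theorem 3** *If a unanimous MLE is always minimax for a loss function that is not flat, then*
$$\pi_o(V)\propto\exp\Big(\sum_{c\in o}s_{V(c)}\Big)$$
*for some $\vec s$, so the MLE elects $k$ alternatives with the highest positional scores. Conversely, the MLE of such a model is always minimax whenever $L_d$ is nondecreasing in $d$.*

**Proof:** Let $P_c$ contain each vote that ranks $c$ first exactly once. By neutrality and unanimity, $\ell_{P_c}(o)=\alpha\mathbf 1[c\in o]+\text{constant}$, with the same $\alpha>0$ for all $c$.

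Put $p=k-1$ and $q=m-k-1$. Since $L$ is not flat, there is a $d$ with
$$L_d\ne L_{d+1},\qquad 1\le d\le\min(p,q),\qquad d<\max(p,q).$$
Fix $c\ne c'$. For $p$-element sets $S\subseteq\mathcal C\setminus\{c,c'\}$, let
$$\delta_h(S)=\ell_h(S\cup\{c\})-\ell_h(S\cup\{c'\}).$$
We show that $\delta_h$ is constant for every integer vector $h$.

Suppose not. Then $\delta_h(S')\ne\delta_h(\sigma S')$ for some $S'$ and some transposition $\sigma=(i\;j)$ with $i\in S'$ and $j\notin S'\cup\{c,c'\}$. Replace $h$ by $h-\sigma h$. Now $\delta_h(S')\ne0$, while $\delta_h(S)=0$ whenever $S$ contains both or neither of $i,j$. Choose such an $S$ with $|S\setminus S'|=d$. It can contain both if $d<p$, and neither if $d<q$. Let
$$a=S\cup\{c\},\qquad b=S\cup\{c'\},\qquad o=S'\cup\{c\}.$$

Give each alternative $r$ a weight $z_r$ that is a power of $3$. Choose the weights distinct except that $z_c=z_{c'}$, with the largest on $S$ and the next largest on $c,c'$. The total weight of a committee determines it up to exchanging $c$ and $c'$.

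For a large integer $N$, let $h'=h+N\sum_rz_rP_r$. Then $\mathrm{ML}(h')=\{a,b\}$. The only committee that could tie with $o$ is $S'\cup\{c'\}$, and it does not, because $\delta_h(S')\ne0$. Lemma 2 gives $L_d=L_{d+1}$, which is a contradiction.

Thus $e_{cc'}=x_{S\cup\{c\}}-x_{S\cup\{c'\}}$ does not depend on $S$. Since $k\le m-2$, we can choose $S$ to avoid any three alternatives, which gives $e_{cc'}+e_{c'c''}+e_{c''c}=0$. As in Step 3 of Lemma 4, $e_{cc'}(V)=s_{V(c)}-s_{V(c')}$ for some $\vec s$. Committees are connected by single exchanges, so the same step gives $x_o(V)=\sum_{c\in o}s_{V(c)}+\text{constant}$.

For the converse, suppose $c\in a$, $c'\notin a$, and the score of $c$ is at least that of $c'$. Then (2) holds with the sum taken over committees that contain $c$ but not $c'$. Such exchanges lead from any committee to any given member of $\mathrm{ML}(P)$, so $(*)$ holds. □

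**Example 3** *The Chamberlin–Courant rule [4] is the MLE of $\pi_o(V)\propto\varphi^{\min_{c\in o}V(c)}$. It is unanimous, and the model is not of the form in Theorem 3. So there is no non-flat loss for which it is always minimax.*

## 6 GOSRs as Minimax Estimators

In Example 1, the MLE fails only through its tie-breaking. We now show that at high noise levels the failure cannot be repaired by tie-breaking, or by using any other GOSR.

A GOSR [16] maps each vote $V$ to a vector $f(V)\in\mathbb R^K$ and chooses an outcome from the weak order of the components of $\sum_{V\in P}f(V)$. We allow this choice to be randomized. Positional scoring rules with uniform tie-breaking are examples. We use only the fact that a GOSR treats $P$ and $jP$ alike for all $j\ge1$.

To vary the noise level, let $\mathcal M^\beta$, for $\beta>0$, be the model with probabilities proportional to $\pi_o(V)^\beta$. For the Mallows model, this replaces $\varphi$ by $\varphi^\beta$. All the models $\mathcal M^\beta$ have the same MLE. Let $\Delta^n_\beta$ denote excess risk in $\mathcal M^\beta$.

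**Theorem 4** *Suppose the MLE of $\mathcal M$ is not always minimax for $L$. There are $\beta_0>0$, $\epsilon>0$ and $\kappa>1$, depending only on $\mathcal M$ and $L$, with the following properties.*

*(1) For each $\beta<\beta_0$, every GOSR fails to be minimax in $\mathcal M^\beta$ for infinitely many $n$.*

*(2) For all sufficiently large $n$, every estimator $T$ satisfies*
$$\Delta^n_{1/\sqrt n}(T)+\Delta^n_{\kappa/\sqrt n}(T)\ge\epsilon.$$
*If $T$ is an MLE with any tie-breaking, then the first term alone is at least $\epsilon$.*

**Proof:** Let $H$ be the space of vectors with coordinate sum zero, and let $\bar h$ be the orthogonal projection of $h$ onto $H$. Then $\ell_h=\ell_{\bar h}$. In $\mathcal M^\beta$, the role of $\rho_P$ is played by $\rho_{\beta\bar P}$.

By Lemma 1, there are $h$ and $a\in\mathrm{ML}(h)\setminus\mathrm B(h)$. The points $x_o$ are distinct and have equal norms, so $a$ uniquely maximizes $\langle x_a,x_o\rangle$. For small $\delta>0$, the vector $y_0=\bar h+\delta x_a$ therefore has $\mathrm{ML}(y_0)=\{a\}$ and $a\notin\mathrm B(y_0)$. For large $\kappa$ we have $\mathrm B(\kappa y_0)=\{a\}$. By continuity, there are $\eta>0$ and an open ball $\Omega\subset H$ such that, for all $y\in\Omega$ and $b\ne a$,
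$$\mathrm{ML}(y)=\{a\},\qquad \rho_y(a)\ge\min\rho_y+\eta,\qquad \rho_{\kappa y}(b)\ge\rho_{\kappa y}(a)+\eta.\tag{3}$$

**Part (1).** For all sufficiently small $\beta$, some integer vector $h'$ has $\beta\bar h'\in\Omega$. Hence so do arbitrarily large profiles $P$. In $\mathcal M^\beta$, the outcome $a$ is not Bayes-optimal at $P$, but it is the only Bayes-optimal outcome at $jP$ for large $j$. A GOSR chooses $a$ with the same probability at both profiles. By inequality (1), it fails to be minimax for $n=|P|$ or for $n=j|P|$.

**Part (2).** Since $\sum_Vx_o(V)=0$, the normalizing constant of $\mathcal M^\beta$ is $Z_\beta=m!\,(1+O(\beta^2))$. So there is a constant $C$ such that $Z_\beta^n\le C(m!)^n$ for all $n$ and both $\beta\in\{1/\sqrt n,\kappa/\sqrt n\}$.

Suppose $\bar P/\sqrt n\in\Omega$ and $T(P)=a$ with probability $q$. By (3), the summand for $P$ in (1) is at least $q\eta$ in the first model and at least $(1-q)\eta$ in the second. Therefore
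$$\Delta^n_{1/\sqrt n}(T)+\Delta^n_{\kappa/\sqrt n}(T)\ge\frac{\eta}{C|\mathcal O|}\Pr\big(\bar P/\sqrt n\in\Omega\big),$$
where $P$ consists of $n$ i.i.d. uniform votes. By the Central Limit Theorem, $\bar P/\sqrt n$ converges in distribution to a nondegenerate Gaussian on $H$. So the probability has a positive limit. For an MLE we have $q=1$, which gives the last assertion. □

Combining Theorems 1 and 4 gives the following corollary.

**Corollary 2** *Let $\mathcal M$ be a model over rankings with a non-imposed MLE, and let $L$ be sensitive and monotone. Then $\mathcal M$ is positional if and only if, for every $\beta>0$, some GOSR is minimax in $\mathcal M^\beta$ for all $n$.*

The restriction to small $\beta$ in Theorem 4(1) is necessary. In $\mathcal M_\varphi$, the difference $\rho_P(a)-\rho_P(b)$ is a positive multiple of a polynomial in $\varphi$ whose coefficients lie in a fixed finite set. For small enough $\varphi$, its sign is that of its lowest nonzero coefficient. This depends only on the weak order of the Kemeny scores of all rankings, so the minimax estimator $T_U$ is then a GOSR.

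## 7 Future Work

Two questions remain open. First, we do not know whether Example 2 has an analogue for $m\ge4$, that is, whether non-imposition is still needed in Corollary 1 for the Kendall-tau loss. Second, Theorems 2 and 3 suggest that "sensitive" in Theorem 1 might be weakened to "not flat". It would also be useful to know how the gap $\epsilon$ in Theorem 4 grows with $m$ for the Mallows model.
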